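# Short Proofs for Uncoupled Automata and Pure Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Babichenko bounded the number of states that uncoupled automata need in order to reach a pure Nash equilibrium whenever one exists. We give short, self-contained proofs of all his upper bounds, and improve those for deterministic transitions. We also prove matching lower bounds for automata with stochastic transitions that must converge from arbitrary starting states. These assume at least three actions per player in two-player games, and at least two otherwise. If the starting states may be designated, the two-player lower bound still holds except in $3\times3$ games, while the $n$-player lower bound is false in general.

## 1 Introduction

A game is played repeatedly by finite automata, each built from its owner's payoff function alone. How large must the automata be if play is to settle on a pure Nash equilibrium in every game that has one?

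Hart and Mas-Colell [2] showed that recalling two periods of play is enough, and that recalling one is in general not. Babichenko [1] replaced recall by the number of states.¹ Write $m^i$ for the number of actions of player $i$. His main result is that, with stochastic transitions, $m^1$ and $m^2+1$ states suffice for two players, and $2m^i$ states suffice for any number of players. He also gives lower bounds, and upper bounds for deterministic transitions. Jaggard, Lutz, Schapira and Wright [3] later refined the results on recall. We know of no proofs of the state bounds other than Babichenko's.

The upper bounds in [1] use six constructions. We use three rules and one lemma.

- For two players, we exhibit a path to equilibrium directly. This replaces the two cases, with four and nine regions of states, in Appendix A of [1].
- For $n$ players, everyone remembers the same parity bit, so one player can make all of them randomize at once. This replaces the ring of players and the induction around it.
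- A simulation lemma converts these two rules to deterministic transitions, with no further convergence proof.
- Fully deterministic automata vote on the action combinations in turn. This needs neither estimates on primes nor the Chinese Remainder Theorem, and the bound no longer depends on $n$.

Several ingredients are borrowed. Keeping a best reply and otherwise randomizing comes from [2], and the parity rule compresses the two-period rule of [2, Theorem 3]. From [1] we take the budget of one extra state or bit, the choice of the action $b$ in Theorem 1 with its exchange property, the use of one's own realized action as a random device, and the counting of states in the lower bounds. Cyclic search with answers signaled by actions appears in [3, Theorem 14]. The game in Theorem 3 extends the example of [2, Theorem 1].

The lower bounds of [1] need a correction. The definitions there let the designer choose the starting states, but the proofs exhibit a trap without showing that play enters it. Read literally, both lower bounds are false. We prove them for arbitrary starting states, in a stronger form when $n\ge3$, and determine exactly when the two-player bound holds under each reading.

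Section 2 fixes notation and lists the results, which are proved in Sections 3 and 4. The appendices contain only the counterexamples, and no other proof depends on them.

¹ Theorem numbers and comments on [1] refer to the 2007 discussion paper. We have not compared it with the journal version.

## 2 The Model

### 2.1 The Game

Player $i\in\{1,\dots,n\}$ has actions $A^i=\{0,\dots,m^i-1\}$, where² $m^i\ge2$, and a payoff function $u^i$ on $A=A^1\times\dots\times A^n$. He is *best replying* at $a\in A$ if $a^i$ maximizes $u^i(\cdot,a^{-i})$. An *equilibrium* always means a pure Nash equilibrium: a combination at which all players are best replying.

² The upper bounds also allow $m^i=1$. Such a player omits the "no" states in Theorem 9.

### 2.2 Automata

An automaton for player $i$ has finitely many states, one of which is the starting state. In each period it plays the action attached to its state, observes the realized combination $a$, and makes a transition that depends on its state and on $a$. Actions may be pure or mixed, and transitions deterministic or stochastic. All randomizations are independent. Pure actions count as a special case of mixed ones.

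### 2.3 Strategy Mappings

An *uncoupled mapping* assigns to each player $i$ an automaton that depends on the game only through $u^i$. It has *sizes* $k^1,\dots,k^n$ if player $i$ never receives more than $k^i$ states. It is a *PN-mapping* if, in every game with an equilibrium, almost surely some equilibrium is played from some period on. It is *self-stabilizing* if this holds for every choice of starting states.

The joint state is a finite Markov chain. To prove self-stabilization, it therefore suffices to find, from every joint state, a path of positive probability to an absorbing state that plays an equilibrium.

### 2.4 The Results

There are uncoupled PN-mappings of the following sizes.

| | two players | $n$ players |
|---|---|---|
| stochastic transitions, pure or mixed actions | $m^1,\ m^2+1$ | $2m^i$ |
| deterministic transitions, mixed actions | $m^1+1,\ m^2+2$ | $2m^i+2$ |
| deterministic transitions, pure actions | $4m^i$ | $4m^i$ |

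The two players may exchange roles, and the mappings in the first two rows are self-stabilizing. The first row is that of [1]. The second row there is $m^i+2$ and $2m^i+3$, and the third is $4m^i+O(1)$ and $O(m^i+n\log n)$.

The lower bounds apply to all classes of automata.

- If $n=2$ and $m^1,m^2\ge3$, no self-stabilizing uncoupled PN-mapping has sizes $m^1,m^2$. Unless $m^1=m^2=3$, no uncoupled PN-mapping at all has these sizes.
- If $n\ge3$, a self-stabilizing uncoupled PN-mapping has $k^i\ge2m^i$ for every $i$.

## 3 Two-Player Games

### 3.1 Stochastic transitions, and pure or mixed actions

**Theorem 1** *There is a self-stabilizing uncoupled PN-mapping of sizes $m^1,m^2+1$, with stochastic transitions and pure actions.*

**Proof.** For $y\in A^2$, let $R(y)$ be the set of $x\in A^1$ to which $y$ is a best reply. Choose $b\in A^2$ maximizing $|R(b)|$. This choice depends only on $u^2$.

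Each player has one state for each of his actions, in which he plays that action. To *redraw* is to move to one of these states uniformly at random. Player 2 has one more state $*$, in which he plays $b$ and then redraws. In every other state, a player who is best replying stays. If he is not best replying, player 1 redraws, whereas player 2 moves to $*$.

Suppose that an equilibrium exists. Equilibria $(x,y)$ are absorbing. Write $\to$ for a transition of positive probability, and note that player 1 always keeps his state with positive probability. We show that an equilibrium can be reached from every pair of states.

(i) *From $(x,*)$ with $x\in R(b)$.* If $x$ is a best reply to $b$, then $(x,*)\to(x,b)$, which is an equilibrium. Otherwise both players redraw, and they may draw an equilibrium.

(ii) *From $(x,*)$ with $x\notin R(b)$.* Let $y$ be a best reply to $x$. Since $x\in R(y)\setminus R(b)$ and $|R(y)|\le|R(b)|$, there is some $x'\in R(b)\setminus R(y)$. We have $(x,*)\to(x,y)$. Unless this is an equilibrium, player 1 redraws while player 2 stays, so
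$$(x,y)\to(x',y)\to(x',*),$$
and (i) applies.

(iii) *From $(x,y)$.* If player 2 is not best replying, then $(x,y)\to(x,*)$. Otherwise $(x,y)\to(x',y)$ for some best reply $x'$ to $y$, and either this is an equilibrium or $(x',y)\to(x',*)$. Now use (i) or (ii). ■

Both lower bounds rest on the next observation, which holds for any $n$. Call a state an *$x$-state* if it plays $x$ with probability one.

**Lemma 2** *Under a PN-mapping, if $e$ is the only equilibrium of the game, then each player $i$ has an $e^i$-state. If he has only one, he stays in it on observing $e$.*

**Proof.** Take a recurrent class of joint states that is reached with positive probability. Once the class is entered, every combination that can be played in it is almost surely played infinitely often, and so must equal $e$. Hence player $i$ uses only $e^i$-states in this class. The second claim follows because the class is closed. ■

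**Theorem 3** *Let $m^1,m^2\ge3$. No self-stabilizing uncoupled PN-mapping has sizes $m^1,m^2$. If also $\max(m^1,m^2)\ge4$, then no uncoupled PN-mapping has these sizes.*

**Proof.** Suppose an uncoupled PN-mapping has these sizes. Fix $r\in A^1$ with $r\ge2$, and define payoffs in $\{0,1\}$ by
$$u^1(x,y)=1\iff y\ge2\text{ or }x=y,\qquad u^2(x,y)=1\iff x=r\text{ or }u^1(x,y)=0 .$$
A player is best replying exactly when he gets 1. The equilibria are the pairs $(r,y)$ with $y\ge2$. Every action of either player is a best reply to some opposing action, but not to all.

Let an action $v$ of player $i$ be a best reply to $w$. Change the opponent's payoffs so that his unique best reply to $v$ is $w$, and his unique best reply to each $v'\ne v$ is an action to which $v'$ is not a best reply. The automaton of player $i$ is unchanged, and $v,w$ now form the only equilibrium. By Lemma 2, player $i$ therefore has a $v$-state for each of his $m^i$ actions $v$, and these exhaust his states. By Lemma 2 again, he repeats his action whenever he is best replying.

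Return to the original game, and let $(x,y)$ be a non-equilibrium. If $u^1(x,y)=1$, then $x\ne r$ and player 1 repeats $x$. Otherwise $y\le1$ and player 2 repeats $y$. In both cases the next combination is not an equilibrium either. So convergence requires that player 1 begin with $r$.

This rules out self-stabilization. If, say, $m^1\ge4$, it also rules out a designated start: $u^1$ does not depend on $r$, and player 1 cannot begin with both 2 and 3. ■

### 3.2 Deterministic transitions and mixed actions

**Lemma 4** *Suppose that every random transition of a pure-action automaton is a uniform draw from one of the sets $D_1,\dots,D_q$, each of which contains exactly one state for each action. Then an automaton with $q$ additional states, deterministic transitions and mixed actions implements the same strategy. This replacement preserves self-stabilization.*

**Proof.** Replace each draw from $D_l$ by a move to a new state $d_l$, which plays a uniformly random action. On observing $a$, let $d_l$ make the same move as the $a^i$-state of $D_l$. The draw is thus carried out by the player's own action, and the distribution of play is unchanged. Starting at $d_l$ amounts to starting the old automaton at a random state of $D_l$. ■

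**Theorem 5** *There is a self-stabilizing uncoupled PN-mapping of sizes $m^1+1,m^2+2$, with deterministic transitions and mixed actions.*

**Proof.** Apply Lemma 4, with $q=1$, to both automata of Theorem 1. ■

Deterministic transitions with pure actions are covered by Theorem 9.

## 4 $n$-Player Games

### 4.1 Stochastic transitions, and pure or mixed actions

**Theorem 6** *For every $n$ there is a self-stabilizing uncoupled PN-mapping of sizes $2m^i$, with stochastic transitions and pure actions.*

**Proof.** Let $\pi(a)=(a^1+\dots+a^n)\bmod2$. Player $i$ has states $(x,p)\in A^i\times\{0,1\}$, and plays $x$ in state $(x,p)$. On observing $a$, he stays if he is best replying and $p=\pi(a)$. Otherwise he *redraws*: he moves to $(x',\pi(a))$ with $x'$ uniform in $A^i$. In either case his new bit is $\pi(a)$, and he repeats his action with positive probability.

Suppose that an equilibrium exists and that the current combination $a$ is not one. Then some player redraws. With positive probability he changes his action by $\pm1$ while all the others repeat theirs. The new parity differs from everyone's bit, so all players redraw, and they may draw an equilibrium.

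Whenever an equilibrium $e$ is played, it is repeated with positive probability. Each player $i$ is then in state $(e^i,\pi(e))$, and this joint state is absorbing. ■

**Theorem 7** *Let $n\ge3$. A self-stabilizing uncoupled PN-mapping of sizes $k^1,\dots,k^n$ satisfies $k^i\ge2m^i$ for every $i$.*

**Proof.** Fix $i$ and two other players $j,l$. For $e\in A$, define a game $G_e$ with payoffs in $\{0,1\}$. Player $i$ always gets 0. Each $h\ne i$ gets 1 exactly when $a^h=e^h$, with one exception: when $a^i\ne e^i$, player $j$ gets 1 exactly when $a^j+a^l$ is even, and player $l$ exactly when it is odd. The only equilibrium of $G_e$ is $e$, and player $i$ has the same automaton in all these games.

If this automaton has fewer than $2m^i$ states, then for some $x$ it has at most one $x$-state. Apply Lemma 2 to every $G_e$ with $e^i=x$. It shows that this state exists and is never left, whatever the others play. Started there, player $i$ prevents convergence in any $G_e$ with $e^i\ne x$. ■

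### 4.2 Deterministic transitions and mixed actions

**Theorem 8** *For every $n$ there is a self-stabilizing uncoupled PN-mapping of sizes $2m^i+2$, with deterministic transitions and mixed actions.*

**Proof.** Apply Lemma 4 to the automata of Theorem 6, with the sets $A^i\times\{0\}$ and $A^i\times\{1\}$. ■

### 4.3 Deterministic transitions and pure actions

Like the corresponding construction in [1], this one relies on its starting states.

**Theorem 9** *For every $n$ there is an uncoupled PN-mapping of sizes $4m^i$, with deterministic transitions and pure actions.*

**Proof.** Fix a cyclic order on $A$, independent of the payoffs. For each $x\in A^i$, player $i$ has four states. He starts at $(0,\text{show})$.

- In $(x,\text{show})$ he plays $x$. Let $c$ be the successor of the observed combination. He moves to $(c^i,\text{yes})$ if he would be best replying at $c$, and to $(c^i,\text{no})$ otherwise.
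- In $(x,\text{yes})$ he plays 0, and in $(x,\text{no})$ he plays 1. From either state he moves to $(x,\text{stop})$ if everyone played 0, and to $(x,\text{show})$ otherwise.
- In $(x,\text{stop})$ he plays $x$ forever.

After showing a combination, the players thus vote on its successor $c$. If $c$ is an equilibrium, they play it forever. If not, they show $c$ and vote on the next combination. Every combination comes up in turn until an equilibrium is found. ■

## 5 Appendix A. The exceptions to Theorem 3

Theorem 5 of [1] is stated without conditions on $m^1,m^2$. We show that the conditions in our Theorem 3 cannot be weakened. The first assertion below is Theorem 4 of [3].

**Proposition 10** *If $\min(m^1,m^2)=2$, there is a self-stabilizing uncoupled PN-mapping of sizes $m^1,m^2$. If $m^1=m^2=3$, there is an uncoupled PN-mapping of these sizes.*

**Proof.** Both players use the rule of player 1 in Theorem 1. Each starts at an action that is a best reply to the fewest opposing actions.

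Let $e$ be an equilibrium, and let $C$ be the set of combinations from which no equilibrium can be reached. If $C$ is empty, play converges from every start, so suppose it is not. At each point of $C$ exactly one player is best replying. If it is player 1, the whole row through that point lies in $C$; if it is player 2, the whole column does.

Let $X$ and $Y$ be the sets of rows and of columns contained in $C$. Best replies to members of $X$ lie in $Y$, and vice versa. As $C$ contains no equilibrium, it follows that $|X|,|Y|\ge2$. Also $e^1\notin X$ and $e^2\notin Y$. Hence $m^1,m^2\ge3$, which proves the first assertion.

In the $3\times3$ case, $X=A^1\setminus\{e^1\}$ and $Y=A^2\setminus\{e^2\}$, so $e^1$ is a best reply only to $e^2$. Each $x\in X$ is a best reply to $e^2$, because $(x,e^2)\in C$ and $e^2\notin Y$. Now let $x'$ be the other row in $X$, and let $y\in Y$ be a best reply to $x'$. A best reply to $y$ lies in $X$ and is not $x'$, so it is $x$. Thus each $x\in X$ is a best reply to at least two columns. Player 1 therefore starts at $e^1$, and by symmetry player 2 starts at $e^2$. ■

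## 6 Appendix B. Designated starting states with $n$ players

Theorem 10 of [1] asserts that, for $n\ge4$, at least two players need $2m^i$ states. Section 2.5 there asserts that, for $n\ge3$, at least one does. For self-stabilizing mappings, both claims follow from Theorem 7. With designated starting states, both fail.

**Proposition 11** *Let $n\ge3$, and let every player have $m$ actions, where $m\ge12n$ is even. There is an uncoupled PN-mapping in which every automaton has $2m-1$ states.*

**Proof.** The players will draw a combination at random and vote on it, with the approving votes spelling out a code for it.

*The code.* Let $B=\{5,\dots,m-1\}$. Given $c\in A$, let $W$ be the set of $w\in A^1$ for which
$$(w,\ c^2+2w,\ \dots,\ c^n+2w)\bmod m$$
lies in $B^n$. At most $5+6(n-1)<m/2$ values of $w$ fail. So we can fix an injection $\theta:A^1\setminus W\to W$ that, like $W$, depends only on $c^{-1}=(c^2,\dots,c^n)$.

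Call $c$ *direct* if $c^1\in W$, and *indirect* otherwise. Let $\hat c\in B^n$ be the displayed vector, with $w=c^1$ if $c$ is direct and $w=\theta(c^1)$ if not. Then $\hat c$ determines $c^{-1}$, distinct indirect combinations have distinct codes, and $\hat c^2\equiv c^2\pmod2$.

*The states.* Every player has states $T_2,T_1,T_0$, where $T_k$ plays $k$, and a starting state $T_{-1}$, which plays uniformly at random. Each player $j\ge2$ also has states $V_x$ for $x\in B$ and absorbing states $F_x$ for $x\in A^j$. Player 1 also has states $(x,p)\in B\times\{0,1\}$ and absorbing states $F_x$ for $x\notin B$. All states indexed by $x$ play $x$. Each player has $2m-1$ states.

*The transitions.* On observing $c$ in $T_{-1}$, a player who is not best replying moves to $T_2$. If he is best replying, player $j\ge2$ moves to $V_{\hat c^j}$, and player 1 moves to $(\hat c^1,p)$, where $p\equiv c^2\pmod 2$ if and only if $c$ is direct.

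In $(x,p)$, player 1 stays if the action of player 2 has parity $p$. In every remaining case, a player in a non-absorbing state who observes $a$ moves as follows.

- If $k=\min_h a^h\le2$, he moves to $T_{k-1}$.
- If $a=\hat c$ for some $c$, player $j\ge2$ moves to $F_{c^j}$.
- If $a=\hat c$ for an indirect $c$, player 1 moves to $(c^1,c^2\bmod2)$ when $c^1\in B$, and to $F_{c^1}$ otherwise.

Transitions not specified here are arbitrary.

*Convergence.* Suppose all players are in $T_{-1}$ and play $c$. If $c$ is an equilibrium, they next play $\hat c$, and then $c$ forever.

If $c$ is not an equilibrium, the smallest action in the next period is 2. All players then pass through $T_1,T_0,T_{-1}$, except that player 1 may at first remain in a state $(x,p)$. Since player 2 plays 1 and then 0, one of these actions has parity different from $p$, and at that point player 1 joins the others. So all return to $T_{-1}$ together and draw a fresh uniform $c$. If an equilibrium exists, one is eventually drawn almost surely. ■
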